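# An Optimal Trade-Off Between Tests and Storage in Non-Adaptive Group Testing with Randomly Ordered Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much storage a decoder needs to identify $k$ defectives among $n$ items from $t$ non-adaptive tests, when its output is write-only. If the outcomes arrive in uniformly random order and $k,t\le n^{1-\Omega(1)}$, we prove that a decoder with $s$ bits of storage requires $ts=\Omega(k^2\log^2 n)$. This holds for every test design, and even if the tests are arbitrary binary functions of the defective set. We match the bound up to a constant factor for $\log n\lesssim s\lesssim k\log n$ and $k\to\infty$, with the description of the design uncharged in both bounds. In this setting, $O(k\log n)$ tests therefore force $\Omega(k\log n)$ bits of storage, which the fast binary splitting algorithm of Price and Scarlett attains for $k\ge\log^2n$. In contrast, given read-only random access to the outcomes, we attain $O(k\log n)$ tests and word-RAM decoding time with only $O(\log n)$ bits of storage, including the hash functions, all of which are $O(1)$-wise independent.

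## 1 Introduction

In group testing, one identifies a small set of defective items by testing pools, each test reporting whether its pool contains a defective [1]. The fast binary splitting algorithm of Price and Scarlett [2], found independently by Cheraghchi and Nakos [3], does this with $O(k\log n)$ non-adaptive tests and $O(k\log n)$ decoding time. Price and Scarlett also consider a third resource, the storage at the decoder. They reduce it to $O(k\log n+\log k\cdot\log^2n)$ bits using $\Theta(\log k)$-wise independent hashing, and ask whether $O(1)$-wise independence suffices.

In this paper, we ask how much further the storage can be reduced. A decoder that retains its answer needs $\Omega(k\log\frac nk)$ bits, but one that reports defectives as it finds them has no such obvious limit. We show that the answer depends on how the outcomes are accessed. If they can be re-read at will, a constant number of machine words suffices. If they arrive once and in random order, as may happen when tests are run in parallel, then every saving in storage costs a proportional increase in tests, until the number of tests is nearly that of individual testing.

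### 1.1 Problem Setup

The items are $[n]=\{1,\dots,n\}$, and the defective set $S$ has known size $k\le n/2$. A design is a possibly random list of pools $A_1,\dots,A_t\subseteq[n]$, with repetitions allowed. Test $a$ has outcome $Y_a=\mathbb 1\{A_a\cap S\neq\emptyset\}$. The decoder writes items to an output that it cannot read, in any order and possibly more than once. It *succeeds* if the set of items written equals $S$. Our algorithms have the for-each guarantee, meaning that they succeed with high probability for every fixed $S$.

We consider two forms of access.

- **Random order.** The pairs $(a,Y_a)$ arrive in a uniformly random order, independent of everything else. The decoder keeps a state of $s\ge1$ bits. At each arrival, it updates the state and may write any number of items. Its rules may depend arbitrarily on the design, its own random bits, and the position in the stream, and none of these counts toward $s$. A $p$-pass decoder sees the same stream $p$ times. Unless stated otherwise, $p=1$.
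- **Random access.** The outcomes are held in read-only memory, and the decoder is a word-RAM with $O(\log n)$-bit words. All other storage is counted, including the description of the design. As in [2, Sec. 3.1], arithmetic in $\mathrm{GF}(2^w)$ with $w=O(\log n)$ takes constant time.

Logarithms and information measures are in base $e$ unless indicated. We write $D(\cdot\|\cdot)$ for relative entropy, and $d(\alpha\|\rho)$ for the relative entropy between Bernoulli distributions.

### 1.2 Related Work

Table 1 compares our results with the storage bounds stated in [2].

| Reference | Access | Number of tests | Storage (bits) |
|---|---|---|---|
| SAFFRON [7] | Either | $O(k\log k\cdot\log n)$ | $O(k\log k\cdot\log n)$ |
| [2, Thm. 2] | Either | $O(k\log n)$ | $O(k\log n+\log k\cdot\log^2n)$ |
| **Theorem 1** | Random order | $t\le n^{1-\Omega(1)}$ | $\Omega(k^2\log^2n/t)$ |
| **Theorem 2** | Random order | $k\log n\lesssim t\lesssim k^2\log n$ | $O(k^2\log^2n/t)$ |
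| **Theorem 3** | Random access | $O(k\log n)$ | $O(\log n)$ |

*Table 1: Tests and storage for $k\le n^{1-\Omega(1)}$. The first two algorithms have room to record all of the outcomes, so they work in either model.*

**Group testing.** Subsequent work on fast decoding has improved the constants [4] and treated noise and constrained designs [5, 6], with low-storage variants given in [5]. We are not aware of a previous trade-off lower bound between tests and storage that covers arbitrary designs.

**Coding with a streaming decoder.** The closest result to ours is that of Gupta, Guruswami, and Singhal [10]. They show that encoding $m$ bits for a one-pass decoder with $s$ bits of storage requires length $\Omega(m^2/s)$. In their setting, an adversary corrupts a constant fraction of the stream, the message must be written in order, and the error probability is at most $1/(2m^2)$. Their proof runs the decoder on one block of the stream from several starting states, and ours also uses repeated runs. However, we have no corruptions, we allow constant error probability, and our decoder may write whichever defectives happen to be easy at the time. This last freedom is substantial, since it lets individual testing succeed with no storage at all.

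**Other memory lower bounds.** Dividing a computation into short windows goes back to Borodin and Cook [9]. Raz and Zhan [11] and Dinur [12] prove time-space trade-offs for computing Boolean functions from randomly sampled input bits. These rely on the sensitivity or influence of the function, whereas our input is a redundant encoding chosen by the designer. Memory-sample bounds in learning, such as [13, 14, 15], concern particular sampling distributions. Likewise, the fact that too few tests reveal almost none of the defectives is known for specific designs, such as the Bernoulli design [16].

### 1.3 Summary of Results

Our principal result is the following lower bound, formalized in Theorem 1.

**Main Result 1.** *(Lower Bound – Informal Version)* *Suppose that $k,t\le n^{1-\Omega(1)}$. For any design, a $p$-pass random-order decoder that succeeds with probability at least $\frac12$ has $pst=\Omega(k^2\log^2n)$.*

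Counting the information in each window of the stream only gives $t=\Omega(k\log n)$, because a window could carry enough bits to describe every item written during it. We instead replay many windows, drawn from different random orders. Independent windows yield different defectives but involve too many tests, while identical windows involve few tests but may yield the same defectives. Our main tool is a coupling that has both advantages: the windows yield conditionally independent sets of defectives, yet they draw their tests from a small common pool.

The lower bound is tight for one pass, as formalized in Theorem 2.

**Main Result 2.** *(Matching Algorithm – Informal Version)* *For any constant $c>0$ and $\log n\lesssim s\lesssim k\log n$, there is a one-pass random-order algorithm with $s$ bits of storage and $O(k^2\log^2n/s)$ tests that succeeds with probability $1-O(k^{-c})$.*

Random access removes the trade-off, as formalized in Theorem 3.

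**Main Result 3.** *(Logarithmic Storage – Informal Version)* *For any constant $c>0$, there is a random-access algorithm based on $O(1)$-wise independent hashing that uses $O(k\log n)$ tests and $O(\log n)$ bits of storage, and succeeds in time $O(k\log n)$ with probability $1-O(k^{-c})$.*

## 2 Lower Bound for Randomly Ordered Outcomes

### 2.1 Statement of Result

**Theorem 1.** *(Lower Bound)* *For every $\eta\in(0,1)$, there are $c_\eta,n_\eta>0$ such that the following holds when $n/k\ge n_\eta$ and $t\le k(n/k)^{1-\eta}$. If a $p$-pass random-order decoder with $s$ bits of storage succeeds with probability at least $\frac12$ for a uniformly random $S$ of size $k$, then*

$$pst\ \ge\ c_\eta\,k^2\log^2\frac nk .$$

*This remains true if each $Y_a$ is an arbitrary binary function of $S$ and of randomness independent of $S$ and the order, and if the decoder is told the order in advance.*

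The for-each guarantee implies success for uniformly random $S$, so the theorem applies to it. We note three further points.

- The theorem covers noisy and threshold tests.
- If the distribution of the design is invariant under permuting the tests, as for the Bernoulli design, then the bound also holds for the fixed order $1,\dots,t$.
- The theorem fails at $\eta=0$, since individual testing has $t=n$ and needs no storage.

### 2.2 Analysis

Let $L=\log\frac nk$. By averaging, we may fix the design, any noise, and the decoder's random bits so that the success probability $\sigma$, over $S$ and the order, is at least $\frac12$. Let $\sigma(S)$ be the success probability given $S$.

For each order, at most $2^t$ sets are decoded correctly. Hence $2^t\ge\frac12\binom nk\ge\frac12e^{kL}$, and for $L\ge3$ this gives

$$t\ge kL. \tag{1}$$

We will use integers $R>N\ge1$ to be chosen later, and we write $\epsilon=N/R$ and $\rho=1/R$.

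#### 2.2.1 Windows and their outputs

Generate the order by giving each test an independent uniform label in $[R]$, sorting by label, and breaking ties using a uniform permutation. Also draw a uniform $J\in[R]$. Let $Z$ consist of the labels, the tie-breaking permutation, and $J$, so that $Z$ is independent of $S$.

The *window* $W=W(Z)$ is the set of tests with label $J$. These tests arrive consecutively, and each test belongs to $W$ independently with probability $\rho$.

Define $X=X(S,Z)\subseteq S$ as follows. If the decoder fails, then $X=\emptyset$. Otherwise, $X$ is the set of items that are written for the first time upon reading a test of $W$, in any pass. In a successful run, each defective belongs to $X$ for exactly one value of $J$, so

$$\mathbb P[x\in X\mid S]=\sigma(S)/R\qquad\text{for all }x\in S. \tag{2}$$

Given $S$, let $X^1,\dots,X^N$ be independent draws from the conditional distribution of $X$, and set $V=(S,X^1,\dots,X^N)$.

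**Lemma 1.** *(Entropy and Coverage)* *With $h=H(X\mid S)$, we have*

$$Nh\le\epsilon\sigma k\log(2eR),\qquad \mathbb E\Big|\bigcup_{i=1}^NX^i\Big|\ge\epsilon\sigma k\Big(1-\frac\epsilon2\Big).$$

*Proof.* Let $H_2$ be the binary entropy function. By (2), subadditivity, and concavity,

$$h\le kH_2(\sigma/R)\le\frac{k\sigma}R\log\frac{eR}\sigma .$$

The first claim follows from $\sigma\ge\frac12$. Given $S$, each defective lies in the union with probability $1-(1-\sigma(S)/R)^N\ge\epsilon\sigma(S)-\frac12\epsilon^2\sigma(S)^2$. The second claim follows by using $\sigma(S)\le1$ and averaging. ∎

#### 2.2.2 Coupling many windows into a small pool

We will generate a window for each $X^i$, one test at a time. The following lemma describes a single step. Let $\mathcal A=\{\perp\}\cup(\mathbb Z_{\ge0}\times\{0,1\}^N)$. The *$i$-th bit* of a symbol $(\ell,b)$ is $b_i$, and every bit of $\perp$ is zero.

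**Lemma 2.** *(Pooling)* *For every $\epsilon\in(0,1)$, there is $C_\epsilon\ge1$ with the following property. For every $N\ge1$ and $0<\rho\le1/C_\epsilon$, there is a distribution $\nu$ on $\mathcal A$ such that for all $\alpha_1,\dots,\alpha_N\in[0,1]$, some distribution $\mu$ on $\mathcal A$ has $i$-th bit distributed as $\mathrm{Bernoulli}(\alpha_i)$ for every $i$, and satisfies*

$$D(\mu\|\nu)+\mu(\mathcal A\setminus\{\perp\})\ \le\ (2+\epsilon)\sum_{i=1}^Nd(\alpha_i\|\rho)+C_\epsilon\rho. \tag{3}$$

The proof is given in Appendix A. It is essential that $\nu$ does not depend on the $\alpha_i$, and that the last term is $C_\epsilon\rho$ rather than $N\rho$. The statement resembles the coupling form of reverse hypercontractivity [17, 18], but we prove it directly.

Assume that $R\ge C_\epsilon$. Given $V$, we generate symbols $G_1,\dots,G_t\in\mathcal A$, and let $W^i$ be the set of tests $a$ for which the $i$-th bit of $G_a$ is one. Having generated $G_1,\dots,G_{a-1}$, we draw $G_a$ from the distribution $\mu_a$ that Lemma 2 provides for

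$$\alpha_{i,a}=\mathbb P\big[a\in W\ \big|\ S,\ X=X^i,\ W\cap[a-1]=W^i\cap[a-1]\big],\qquad i\in[N].$$

By induction on $a$, the distribution of $W^i$ given $V$ is that of $W$ given $S$ and $X=X^i$.

Next, independently for each $i$, draw $Z^i$ from the distribution of $Z$ given $S$, $X=X^i$, and $W=W^i$. Then $(S,X^i,Z^i)$ has the same distribution as $(S,X,Z)$. In particular, $W^i=W(Z^i)$ and $X^i=X(S,Z^i)$ almost surely.

The *pool* $\mathcal P=\{a:G_a\ne\perp\}$ contains every $W^i$. We define the *transcript* $T$ to consist of:

1. the symbols $G_1,\dots,G_t$ and the variables $Z^1,\dots,Z^N$;
2. the outcomes $(Y_a)_{a\in\mathcal P}$;
3. for each $i$, one bit indicating whether the decoder succeeds on $(S,Z^i)$, and its $p$ states on entering $W^i$ in that run (all zero if $W^i$ is empty).

#### 2.2.3 Information in the transcript

We now bound $I(T;V)$ from both sides.

**Lemma 3.** *(Upper Bound on the Information)* *We have*

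$$I(T;V)\le(2+\epsilon)Nh+C_\epsilon t/R+N(ps+1).$$

*Proof.* For any fixed distribution $Q$ on transcripts, $I(T;V)\le\mathbb E\,D(P_{T|V}\|Q)$. We choose $Q$ as follows. The $G_a$ are i.i.d. from $\nu$, which determines the $W^i$ and $\mathcal P$. Each $Z^i$ is drawn independently from the distribution of $Z$ given $W=W^i$. The remaining $|\mathcal P|+N(ps+1)$ bits are uniform. The chain rule and $\log2\le1$ give

$$I(T;V)\le\sum_{a=1}^t\mathbb E\,D(\mu_a\|\nu)+N\,I(Z;S,X\mid W)+\mathbb E|\mathcal P|+N(ps+1).$$

Since the membership indicators of $W$ are i.i.d. $\mathrm{Bernoulli}(\rho)$, the chain rule also gives $\sum_a\mathbb E\,d(\alpha_{i,a}\|\rho)=I(W;S,X)$ for each $i$. Summing (3) over $a$ therefore yields

$$\sum_{a=1}^t\mathbb E\,D(\mu_a\|\nu)+\mathbb E|\mathcal P|\le(2+\epsilon)N\,I(W;S,X)+C_\epsilon t/R .$$

The lemma now follows from

$$I(W;S,X)+I(Z;S,X\mid W)=I(Z;S,X)=I(Z;X\mid S)=h.$$

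These equalities hold because, respectively, $W$ is a function of $Z$, $Z$ is independent of $S$, and $X$ is a function of $(S,Z)$. ∎

**Lemma 4.** *(Lower Bound on the Information)* *We have*

$$I(T;V)\ge Nh+L\cdot\mathbb E\Big|\bigcup_{i=1}^NX^i\Big|.$$

*Proof.* The $X^i$ are independent given $S$, and are determined by $(S,T)$. Hence

$$I(T;V)=I(T;S)+H(X^1,\dots,X^N\mid S)=I(T;S)+Nh .$$

From $T$ alone, we can replay run $i$ across $W^i$ in every pass, since we know the order, the entering states, and the outcomes on $W^i\subseteq\mathcal P$. Let $U$ be the set of items written in the replays of the successful runs. Then $U$ is a function of $T$, and $\bigcup_iX^i\subseteq U\subseteq S$. It follows that

$$I(T;S)\ge\log\binom nk-\mathbb E\log\binom{n-|U|}{k-|U|}=\mathbb E\sum_{j=0}^{|U|-1}\log\frac{n-j}{k-j}\ge L\cdot\mathbb E|U|. \qquad ∎$$

#### 2.2.4 Choice of parameters

Combining Lemmas 1, 3, and 4, we obtain

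$$\epsilon\sigma k\Big[\Big(1-\frac\epsilon2\Big)L-(1+\epsilon)\log(2eR)\Big]\le\frac{C_\epsilon t}R+\epsilon R(ps+1). \tag{4}$$

Set $\epsilon=1/\lceil3/\eta\rceil$ and $\Lambda=8C_\epsilon/(\epsilon\eta)$. Let $R$ be the smallest multiple of $1/\epsilon$ that is at least $\Lambda t/(kL)$, and let $N=\epsilon R$. By (1),

$$C_\epsilon\le R\le\frac{2\Lambda t}{kL}.$$

Choose $n_\eta$ so that $L\ge4e\Lambda$. Then $\log(2eR)\le\log(t/k)\le(1-\eta)L$, so the bracket in (4) is at least $(\eta-\frac32\epsilon)L\ge\eta L/2$.

The left-hand side of (4) is thus at least $\epsilon\eta kL/4$, whereas $C_\epsilon t/R\le\epsilon\eta kL/8$. Hence $R(ps+1)\ge\eta kL/8$. Using the upper bound on $R$ and $ps+1\le2ps$, we conclude that

$$pst\ge\frac{\eta}{32\Lambda}\,k^2L^2,$$

which proves Theorem 1.

## 3 A Matching Algorithm

### 3.1 Description of the Algorithm

The algorithm has an integer parameter $M\in[1,k]$, which is roughly the number of defectives that it works on at once. Its components are standard: random buckets as in [6], the COMP rule [1], the bundles of [7, 8], and a search for a collision-free hash function as in [19]. Below, $C$ and $C'$ are sufficiently large constants.

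A *block with multiplicity $r$* is a list of at least $C\log n$ pools, each tested $r$ times. To *collect* a block, the decoder records the outcomes of its pools as they arrive, ignoring other tests, until it knows at least $\frac78$ of them. This takes two bits per pool, and the storage is reused afterwards.

**Large storage ($M\ge\sqrt k$).** Assign the items independently and uniformly to $B=\lceil k/M\rceil$ buckets. Each bucket has one block of $\lceil CM\log n\rceil$ pools, with multiplicity $6B$. Each item of the bucket joins each of these pools independently with probability $1/(2M+1)$.

The decoder collects the $B$ blocks in turn. After each one, it writes the items of that bucket that lie in no collected negative pool.

**Small storage ($M<\sqrt k$).** Give the items binary codewords of length $m=\lceil C\log n\rceil$ with pairwise distances greater than $m/4$, as permitted by the Gilbert–Varshamov bound. The *bundle* of a set $A\subseteq[n]$ is the block with one pool for each $(i,b)\in[m]\times\{0,1\}$, containing the items of $A$ whose codeword has $i$-th bit $b$.

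Once a bundle is collected, both outcomes are known for all but at most $m/4$ coordinates, so any two codewords differ on a fully known coordinate. Hence $|A\cap S|\ge2$ exactly when some coordinate has two known positive outcomes. Otherwise, either all known outcomes are negative and $A\cap S=\emptyset$, or they identify the unique element of $A\cap S$.

The design is as follows.

- Assign the items independently and uniformly to $k$ buckets. Set $r=C'k/M$ and $j_{\max}=\lfloor\frac14\log_2k\rfloor$.
- For each round $j=1,\dots,j_{\max}$, split every bucket into $2^j$ parts, assigning its items independently and uniformly. Test the bundle of each part with multiplicity $r_j=\lceil r4^{-j}\rceil$.

The decoder runs $M$ threads on the same stream, each handling at most $\lceil k/M\rceil$ buckets in turn. For a given bucket, a thread collects the bundles of rounds $1,2,\dots$ one at a time, until it finds a round in which no part has two or more defectives. It then collects the bundles of that round again and writes the defectives that they identify.

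### 3.2 Algorithmic Guarantees

**Theorem 2.** *(Matching Algorithm)* *For every constant $c>0$, there are $C$ and $C'$ such that, for every integer $M\in[1,k]$, the above one-pass random-order algorithm uses $O(M\log n)$ bits of storage and $O(k^2\log n/M)$ tests. For every fixed $S$ of size $k$, it succeeds with probability $1-O(k^{-c})$.*

This theorem makes no claim about decoding time. Together with Theorem 1, it gives the following.

**Corollary 1.** *(Optimal Trade-Off)* *Fix $\eta\in(0,1)$, and let $k\to\infty$. Suppose that $C_0\log n\le s\le k\log n$ for a sufficiently large constant $C_0$, and that $k^2\log^2n/s\le n^{1-\eta}$. Then the optimal number of tests for one-pass random-order decoding with $s$ bits and vanishing error probability is*

$$\Theta\Big(\frac{k^2\log^2n}s\Big).$$

*Proof.* The assumptions imply $k\le n^{1-\eta}$, so $\log\frac nk\ge\eta\log n$. If $t>n^{1-\eta}$, the lower bound is immediate, and otherwise Theorem 1 applies. For the upper bound, use Theorem 2 with $M=\lfloor s/(C_0\log n)\rfloor$. ∎

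When $k\le n^{1/2-\eta}$, the last assumption holds for the whole range of $s$. More generally, for $k=n^\theta$ and $s=n^\gamma$ with fixed $0<\gamma\le\theta<1$, the two theorems and individual testing show that the optimal number of tests is $n^{\min\{1,\,2\theta-\gamma\}+o(1)}$.

### 3.3 Analysis

For the analysis, generate the order by giving the tests independent uniform arrival times in $[0,1]$. The decoder does not use these times.

**Lemma 5.** *(Collection Time)* *With probability at least $1-tn^{-C/100}$, the following holds for every block: if its multiplicity is $r$, then any collection started at a time $\tau\le1-6/r$ ends by time $\tau+6/r$.*

*Proof.* Fix a block and an interval $[3i/r,3(i+1)/r]\subseteq[0,1]$ with $i$ an integer. Each pool has no copy in the interval with probability $(1-3/r)^r<0.05$, independently across pools. By Hoeffding's inequality, more than $\frac18$ of the pools are missed with probability at most $n^{-C/100}$. There are at most $t$ such block–interval pairs, and $(\tau,\tau+6/r]$ always contains one of the intervals. ∎

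In both cases below we have $t=O(n^2\log n)$, so the failure probability in Lemma 5 is $O(n^{-c})$ for large $C$.

We also use a standard moment bound. Let $q$ be a fixed even integer, and let $\xi_1,\dots,\xi_B$ be $q$-wise independent with $\mathbb E|\xi_b|^q\le\bar\xi^{\,q}$. Then

$$\mathbb P\Big[\sum_{b=1}^B\xi_b>2B\bar\xi\Big]=O(B^{-q/2}). \tag{5}$$

Indeed, in the $q$-th central moment of the sum, only the $O(B^{q/2})$ terms in which no index appears exactly once can be non-zero. Each is at most $(2\bar\xi)^q$, and Markov's inequality gives (5).

#### 3.3.1 Large storage

The number of tests is $6B^2\lceil CM\log n\rceil=O(k^2\log n/M)$, and the storage is $O(M\log n)$. Under the event in Lemma 5, each collection takes time at most $1/B$, so all of them finish.

By the Chernoff bound, every bucket has at most $2M$ defectives except with probability $Be^{-M/3}=O(k^{-c})$. In that case, a given pool of a bucket contains a given non-defective of that bucket, and no defective, with probability at least $\frac1{e(2M+1)}\ge\frac1{9M}$.

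Which pools are collected depends only on the order, and is therefore independent of their contents. Hence a given non-defective is written with probability at most $n^{-7C/72}$, and a union bound applies for large $C$. A defective lies in no negative pool, so it is written when its block is collected.

#### 3.3.2 Small storage

Since $r\ge\sqrt k\ge4^{j_{\max}}$, we have $r_j\le2r4^{-j}$. The number of tests is thus at most

$$k\sum_{j\ge1}2^j\cdot2m\cdot2r4^{-j}=O(k^2\log n/M).$$

Each thread stores one bundle and $O(1)$ counters, for a total of $O(M\log n)$ bits. Completed buckets are decoded correctly, so it remains to show that every bucket is completed.

Imagine that the rounds continue indefinitely, and let $j_b$ be the first round that separates the defectives of bucket $b$. If $j_b\le j_{\max}$, then under the event in Lemma 5, the time needed for this bucket is at most

$$2\sum_{j\le j_b}2^j\cdot\frac{6\cdot4^j}r\le\frac{14\cdot8^{j_b}}r. \tag{6}$$

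Adding fictitious defectives can only increase the $j_b$. At a cost of $e^{-\Omega(k)}$ in probability, we may therefore replace the $k$ defectives by a $\mathrm{Poisson}(2k)$ number of them. The bucket loads $D_b$ are then i.i.d. $\mathrm{Poisson}(2)$, and the $j_b$ are i.i.d.

Given $D_b$, round $i$ has a collision with probability at most $D_b^22^{-i}$, independently across rounds. Considering the rounds in $(j/2,j]$ gives

$$\mathbb P[j_b>j]\le\mathbb P[D_b>2^{j/8}]+(2^{-j/4})^{j/2}=O(2^{-j^2/8}).$$

Hence all $j_b$ are at most $j_{\max}$ with probability $1-O(k^{-c})$, and $8^{j_b}$ has finite moments of every order.

Apply (5) to $\lceil k/M\rceil\ge\sqrt k$ such variables, with $q\ge4c+2$, and take a union bound over the $M<\sqrt k$ threads. With probability $1-O(k^{-c})$, every thread has $\sum_b8^{j_b}=O(k/M)$. By (6), every thread then finishes by time $1$ if $C'$ is large enough. This proves Theorem 2.

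## 4 Storage Reductions via Random Access

The storage in [2, Thm. 2] is spent on a list of possibly defective nodes and on a separate hash function for each level of the tree. We remove the list by searching depth-first, and generate the hash functions by an expander walk, following the derandomization technique of [20]. To keep the decoding time concentrated, we first split the items into about $\sqrt k$ buckets.

### 4.1 Description of the Algorithm

By adding dummy items, assume that $n=2^d$, and identify items with $d$-bit strings. We use a tree with levels $0,\dots,2d$, in which the node of item $x$ at level $\ell$ is its prefix $x|_\ell$ of length $\min\{\ell,d\}$. Thus, each leaf of the usual binary tree is extended by a path.

Fix an even integer $q\ge4c+2$, and set $C=2\cdot16^q$. Let $B\in[\sqrt k,2\sqrt k)$ be a power of two, set $K=2k/B$, and let $m\in[CK,2CK)$ be a power of two. Choose $w=O(\log n)$ with $2^w\ge\max\{n,m\}$. For $z=(z',z'')\in\mathrm{GF}(2^w)^2$, let $f_z(v)$ be the first $\log_2m$ bits of $z'v+z''$. This family is pairwise independent.

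Identify the seeds $z$ with $\mathbb Z_{2^w}^2$. The Margulis–Gabber–Galil graph on this set is $8$-regular, its edges are given by four explicit invertible affine maps and their inverses, and its non-trivial normalized eigenvalues have absolute value at most $5\sqrt2/8$ [21, Sec. 8]. We take a constant power of this graph whose corresponding bound $\lambda$ satisfies $\lambda^2\le1/C$. A step is then specified by $O(1)$ bits, and can be taken or undone in constant time.

The design is as follows.

- Assign the items to buckets using a $q$-wise independent function $g:[n]\to[B]$.
- For each bucket $b$, take a random walk $z_{b,1},\dots,z_{b,2d}$ from a uniform start. A walk is specified by $O(\log n)$ uniform bits. We generate these strings $q$-wise independently across buckets, and independently of $g$.
- For each $\ell\in[2d]$, place item $x$ in the test $(b,\ell,f_{z_{b,\ell}}(x|_\ell))$, where $b=g(x)$.

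The $q$-wise independent functions are realized by $O(1)$ random polynomials of degree less than $q$ over $\mathrm{GF}(2^w)$.

For each $b$, the decoder searches the tree depth-first from the root. At a node $v$ of level $\ell\ge1$, it continues downward only if the test $(b,\ell,f_{z_{b,\ell}}(v))$ is positive. At level $2d$, it writes $v$ if this test is positive and $g(v)=b$.

### 4.2 Statement of Result

**Theorem 3.** *(Logarithmic Storage)* *For every constant $c>0$, the above random-access algorithm uses $O(k\log n)$ tests and $O(\log n)$ bits of storage, including the description of the design. For every fixed $S$ of size $k$, with probability $1-O(k^{-c})$, it succeeds and runs in time $O(k\log n)$.*

### 4.3 Analysis

Each bucket load is a sum of $q$-wise independent indicators with mean $k/B\ge\frac12\sqrt k$, so its $q$-th central moment is $O((k/B)^{q/2})$. Hence all loads are at most $K$ except with probability $O(k^{1/2-q/4})=O(k^{-c})$. We condition on such a $g$.

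Fix a bucket $b$. Call a node *defective* if it is the root or lies on the path of a defective item of this bucket. There are at most $2dK+1$ such nodes.

**Lemma 6.** *(Non-Defective Paths)* *The tests of any $\Delta$ consecutive non-defective nodes on a downward path are all positive with probability at most $4^{-q\Delta}$.*

*Proof.* By pairwise independence and a union bound, the set $E$ of seeds that make a given non-defective node's test positive has density at most $K/m\le1/C$.

Let $P$ be the transition operator of the walk, and let $\Pi_E$ denote multiplication by the indicator of $E$. Use the $L^2$ norm under the uniform measure. Splitting a function $f$ into its constant part $f_0$ and its mean-zero part $f_1$ gives

$$\|\Pi_EPf\|\le C^{-1/2}\|f_0\|+\lambda\|f_1\|\le\sqrt{2/C}\,\|f\|=4^{-q}\|f\|.$$

If $E_1,\dots,E_\Delta$ are the sets associated with the nodes, then the probability in question is $\langle1,\Pi_{E_\Delta}P\cdots\Pi_{E_1}P1\rangle\le4^{-q\Delta}$. ∎

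We now verify the claims of Theorem 3.

- *Number of tests:* There are $2dBm=O(k\log n)$ tests.
- *Error probability:* Every defective is written exactly once. A non-defective item has non-defective nodes at levels $d,\dots,2d$ in its bucket, so it is written with probability at most $4^{-qd}=n^{-2q}$. The union bound over items gives $n^{1-2q}$.
- *Storage:* The decoder holds the polynomials, the current bucket and the string describing its walk, the current node, and the current seed. No stack is needed, since a node's parent and sibling can be computed from its label and the walk can be undone. This takes $O(\log n)$ bits, and constant time per move.
- *Decoding time:* Let $\xi_b$ be the number of nodes visited for bucket $b$. At most $2^{\Delta+1}(2dK+1)$ non-defective nodes have exactly $\Delta$ non-defective proper ancestors, and each is visited with probability at most $4^{-q\Delta}$. Minkowski's inequality gives
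$$(\mathbb E\,\xi_b^q)^{1/q}\le(2dK+1)\Big(1+\sum_{\Delta\ge0}2^{\Delta+1}4^{-\Delta}\Big)=5(2dK+1).$$
The $\xi_b$ are $q$-wise independent, so (5) shows that $\sum_b\xi_b=O(BdK)=O(k\log n)$ except with probability $O(k^{-q/4})=O(k^{-c})$.

**Remark.** The question in [2] about $O(1)$-wise independence also has a positive answer for their low-storage algorithm as it stands. Their proof uses more than pairwise independence only to show the following: among at most $4k$ non-defective nodes hashed into $Ck\ge8k$ tests, at most $k$ collide with a defective node, with probability $1-O(1/k)$. It suffices to count colliding *pairs* of a non-defective and a defective node. Under $4$-wise independence, the indicators of these pairs are pairwise independent, so their sum has mean and variance at most $k/2$. Chebyshev's inequality gives the required bound.

## 5 Conclusion

For randomly ordered outcomes, we have shown that the optimal product of tests and storage is $\Theta(k^2\log^2n)$ in the range of Corollary 1, and that the lower bound applies to arbitrary binary tests. With random access, $O(k\log n)$ tests and decoding time are compatible with $O(\log n)$ bits of storage.

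Our results do not determine the exact order of the trade-off when $t=n^{1-o(1)}$, or the least storage for one-pass decoding when the designer controls the order. It would also be of interest to attain Theorem 2 with fast decoding and with the description of the design counted toward the storage.

# Appendix

## A Proof of Lemma 2 (Pooling)

Let $\phi(u)=u\log u-u+1$ for $u\ge0$. Since $(1-\alpha)\log\frac{1-\alpha}{1-\rho}\ge\rho-\alpha$, we have

$$0\le\rho\,\phi(\alpha/\rho)\le d(\alpha\|\rho). \tag{7}$$

Set $u_0=e^{1+2/\epsilon}$, $\lambda_0=1+4u_0/\epsilon$, and $\beta=1+\epsilon/4$. We claim that

$$\frac{(u-1)^2}{\lambda-1}\le\frac\epsilon2\,\phi(u)\qquad\text{for all }u\ge0\text{ and }\lambda\ge\max\{\lambda_0,u\}. \tag{8}$$

If $u\ge u_0$, the left-hand side is at most $u$, whereas $\phi(u)\ge u(\log u-1)\ge2u/\epsilon$. If $u\le u_0$, then $\phi(u)\ge(u-1)^2/(2u_0)$, because $\phi(1)=\phi'(1)=0$ and $\phi''\ge1/u_0$ on $(0,u_0]$. The claim then follows from $\lambda-1\ge4u_0/\epsilon$.

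**The two distributions.** We take $C_\epsilon\ge\lambda_0$, so that $\lambda_0\rho\le1$. For $\ell\ge0$, define $q_\ell=\min\{1,\lambda_0\beta^\ell\rho\}$.

Under $\nu$, the symbol is $\perp$ with probability $1-\rho$. For each $\ell\ge0$, it has first component $\ell$ with probability $\frac\rho{(\ell+1)(\ell+2)}$, in which case its bits are i.i.d. $\mathrm{Bernoulli}(\rho/q_\ell)$. These probabilities sum to one.

Given $\alpha_1,\dots,\alpha_N$, let $\ell$ be the smallest index with $q_\ell\ge\max_i\alpha_i$, and write $q=q_\ell$. Under $\mu$, the symbol is $\perp$ with probability $1-q$. Otherwise, it has first component $\ell$ and independent $\mathrm{Bernoulli}(\alpha_i/q)$ bits. The $i$-th bit is thus $\mathrm{Bernoulli}(\alpha_i)$, as required.

Write $u_i=\alpha_i/\rho$ for $i\in[N]$, and set $u_*=\max_{i\in[N]}u_i$ and $\lambda=q/\rho$, so that $\lambda\ge\max\{\lambda_0,u_*\}$. The symbol $\perp$ contributes $(1-q)\log\frac{1-q}{1-\rho}\le0$ to $D(\mu\|\nu)$. Hence

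$$D(\mu\|\nu)+q\le\rho\lambda\log\big(e\lambda(\ell+1)(\ell+2)\big)+\sum_{i=1}^Nq\,d\Big(\frac{\alpha_i}q\Big\|\frac\rho q\Big). \tag{9}$$

**Cost of the bits.** Using $\log y\le y-1$ and then (8), we have

$$\begin{aligned}q\,d\Big(\frac{\alpha_i}q\Big\|\frac\rho q\Big)&=\alpha_i\log\frac{\alpha_i}\rho+(q-\alpha_i)\log\frac{q-\alpha_i}{q-\rho}\\&\le\alpha_i\log\frac{\alpha_i}\rho+\frac{(q-\alpha_i)(\rho-\alpha_i)}{q-\rho}\\&=\rho\,\phi(u_i)+\rho\,\frac{(u_i-1)^2}{\lambda-1}\ \le\ \Big(1+\frac\epsilon2\Big)\rho\,\phi(u_i).\end{aligned}$$

**Cost of the first component.** If $\ell=0$, the first term on the right of (9) is $\rho\lambda_0\log(2e\lambda_0)$. If $\ell\ge1$, minimality gives $u_*>\lambda_0\beta^{\ell-1}$, so $\lambda\le\beta u_*$ and $\ell\le1+\log_\beta u_*$. The term is then at most $\rho F(u_*)$, where

$$F(u)=\beta u\log\big(e\beta u\,(2+\log_\beta u)(3+\log_\beta u)\big).$$

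The function $F$ is continuous on $[1,\infty)$, and $F(u)/\phi(u)\to\beta<1+\epsilon/2$ as $u\to\infty$. Hence, for a sufficiently large $C_\epsilon$ depending only on $\epsilon$, the term is at most $(1+\frac\epsilon2)\rho\,\phi(u_*)+C_\epsilon\rho$ in both cases.

**Combining the bounds.** Substituting into (9), and using $\phi(u_*)\le\sum_{i=1}^N\phi(u_i)$ along with (7), gives (3). ∎
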